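# On the Implicit Objective of Gradient Random Projection: Why the Matrix Must Be Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

GaRare saves optimizer memory by running Adam on a random low-rank projection of the gradient. Its projection matrix is Gaussian, but the argument for this choice applies equally to many other distributions. In this paper, we ask whether the distribution changes what the method optimizes. We analyze full-batch GaRare with decoupled weight decay and with Adam's moments carried across subspace updates. With a Gaussian matrix and any smooth loss, the iterates almost surely approach the critical points of an explicit objective. This objective bounds the Euclidean norm of every column by a radius proportional to the rank. Our main result is a converse. Among symmetric light-tailed distributions, and for every rank, update frequency and admissible choice of Adam parameters, an objective exists for all losses *if and only if* the distribution is elliptical. With i.i.d. entries, only the Gaussian qualifies. Every non-elliptical distribution fails to converge on some quartic polynomial, however small the step sizes, and random signs produce two stable limits on a strongly convex quadratic. Resetting the moments at each subspace update repairs every distribution at no memory cost.

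## 1 INTRODUCTION

Optimizer states account for much of the memory used in training large language models. GaLore (Zhao et al., 2024) shrinks them by applying Adam to a low-rank projection of the gradient, computed by SVD. Liu et al. (2025) replaced the SVD with a Gaussian matrix regenerated from a seed, and found that the resulting method, GaRare, performs about as well.

Their analysis uses two properties of the matrix: full column rank and the Marchenko–Pastur law. Neither is special to the Gaussian. Random signs are cheaper to generate and are a standard substitute in dimension reduction (Achlioptas, 2003). This raises a question: **what does GaRare optimize, and does it matter that its matrix is Gaussian?**

The answer depends on a detail that a landscape analysis does not see. When GaRare draws a new matrix, it keeps Adam's second moment, so a step along the new direction is scaled by measurements taken along old directions. We compute the mean update that results. For a Gaussian matrix it is the gradient of a convex function. For any other symmetric light-tailed matrix with i.i.d. entries it has nonzero curl, and no tuning of the hyperparameters cancels it.

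This paper makes three contributions. First, we identify the objective of Gaussian GaRare, without assuming convexity or convergence of the iterates. Second, we determine exactly which projection distributions admit an objective, and show that the others can prevent convergence and create multiple attractors. Finally, we prove that resetting the moments restores an objective for every distribution.

## 2 BACKGROUND

### 2.1 LOSS AND PROJECTION DISTRIBUTION

The parameter is a matrix $\Theta\in\mathbb R^{p\times q}$, $p\ge2$, with columns $\theta_1,\dots,\theta_q$. A *loss* is any function $L(\Theta)$ with locally Lipschitz gradient. This includes MLPs and Transformers with smooth components. The proofs are unchanged if several weight matrices are trained, each with its own projection.

The projection matrices $R_0,R_1,\ldots\in\mathbb R^{p\times r}$ are i.i.d., and each column has distribution $\mu$. Columns of the same matrix may be dependent. Throughout, $\xi\sim\mu$ has the same law as $-\xi$, has nonsingular covariance $\Sigma$, and satisfies $\mathbb Ee^{c\|\xi\|}<\infty$ for some $c>0$. We call $\mu$ *elliptical* if $\Sigma^{-1/2}\xi$ is rotation invariant. Liu et al. (2025) use $\mu=\mathcal N(0,I/p)$.

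### 2.2 GARARE

Let $T\ge1$ be the subspace update frequency, $k=\lfloor t/T\rfloor$, and $G_t=\nabla L(\Theta_t)$. Starting from $M_{-1}=V_{-1}=0$, with entrywise squares, roots and quotients,

$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)R_k^\top G_t, & V_t&=\beta_2V_{t-1}+(1-\beta_2)(R_k^\top G_t)^2,\\
U_t&=\alpha R_k\frac{M_t}{\sqrt{V_t+\epsilon}}, & \Theta_{t+1}&=(1-\lambda\eta_t)\Theta_t-\eta_tU_t .
\end{aligned}\tag{1}
$$

This is Algorithm 1 of Liu et al. (2025) with Adam, to which we add the decoupled weight decay of AdamW. We assume $\alpha,\lambda,\epsilon>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. The step sizes are deterministic, positive and nonincreasing, with
$$\lambda\eta_0\le1,\qquad \sum_t\eta_t=\infty,\qquad \|\eta\|^2:=\sum_t\eta_t^2<\infty .$$

## 3 RELATED WORK

**Low-rank gradient projection.** FLoRA (Hao et al., 2024), GoLore (He et al., 2024) and APOLLO (Zhu et al., 2025) also use random projections. APOLLO uses them deliberately to obtain channel-wise scaling. Liang et al. (2024) prove continuous-time descent for very general projection rules, and Thomas (2026) argues that the choice of subspace matters little. To our knowledge, the effect of the projection's distribution on the limit of (1) has not been studied.

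**Implicit bias of adaptive methods.** The closest result is that of Xie & Li (2024): if full-batch AdamW converges, its limit is a KKT point under an $\ell_\infty$ constraint. Chen et al. (2024) show that an update of the form $\nabla K$, combined with weight decay, regularizes by the convex conjugate $K^*$. We use their Lyapunov function. Our task is to decide when such a $K$ exists. Gronich & Vardi (2026) treat the margin bias of Adam and Muon, while Pethick et al. (2025) and Kim et al. (2026) study explicit column or row normalization.

**Non-convergence of Adam.** Gradient noise can mislead Adam (Reddi et al., 2018). Dereich & Jentzen (2024) describe its limits through an averaged "Adam vector field", of which our mean update is the analogue. In our counterexamples the gradients are exact. The averaging argument uses the martingale decomposition of Gordin (1969), as is customary in stochastic approximation (Benveniste et al., 1990).

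## 4 ANALYSIS

The analysis has two parts. The first finds the objective for a Gaussian matrix, and the second shows that only elliptical distributions have one. All proofs are in Appendix A.

Both parts rest on the mean update. Hold one gradient column fixed at $g$. Let $\xi_0,\xi_1,\ldots$ be i.i.d. from $\mu$, representing the current and past projection directions, and put $z_j=\xi_j^\top g$. At step $s\in\{1,\dots,T\}$ of a period, the stationary second moment is
$$v_s=\sum_{j\ge0}b_{s,j}z_j^2,\qquad b_{s,0}=1-\beta_2^s,\qquad b_{s,j}=\beta_2^{s+(j-1)T}(1-\beta_2^T)\quad(j\ge1).$$
The first moment gives $z_0$ the weight $a_s=1-\beta_1^s$. Its older terms contribute zero in expectation, by the symmetry $\xi_j\mapsto-\xi_j$. The expected update, averaged over a period, is therefore
$$F(g)=\frac{\alpha r}{T}\sum_{s=1}^Ta_s\,\mathbb E\frac{\xi_0z_0}{\sqrt{v_s+\epsilon}}.\tag{2}$$
We apply $F$ to matrices column by column.

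**Definition 4.1** (Rest point). The *drift* is $h(\Theta)=-\lambda\Theta-F(\nabla L(\Theta))$. A *rest point* is a zero of $h$.

Almost surely, if the iterates converge, their limit is a rest point (Lemma A.2).

### 4.1 GAUSSIAN PROJECTION BOUNDS THE COLUMN NORMS

Let $\mu=\mathcal N(0,I/p)$. With $z_j$ and $v_s$ computed at any unit vector, define
$$\psi(x)=\frac{\alpha r}T\sum_{s=1}^Ta_s\,\mathbb E\frac{xz_0^2}{\sqrt{x^2v_s+\epsilon}},\qquad \kappa=\frac{\alpha r}T\sum_{s=1}^Ta_s\,\mathbb E\frac{z_0^2}{\sqrt{v_s}} .$$
The function $\psi$ increases from $0$ to $\kappa$. For $\|\theta\|<\kappa/\lambda$, put $\Omega(\theta)=\lambda^{-1}\int_0^{\lambda\|\theta\|}\psi^{-1}(u)\,du$.

**Theorem 4.2** (Objective of Gaussian GaRare). *For any loss and initialization, let*
$$\Phi(\Theta)=L(\Theta)+\sum_j\Omega(\theta_j)\quad\text{on}\quad\mathcal D=\{\Theta:\max_j\|\theta_j\|<\kappa/\lambda\}.$$
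*Almost surely, $\Theta_t$ eventually stays in a compact subset of $\mathcal D$, $\Phi(\Theta_t)$ converges, and $\nabla\Phi(\Theta_t)\to0$. Moreover, $0\le\Omega\le\alpha r\sqrt\epsilon/\lambda$. If $L$ is convex, $\Theta_t$ converges almost surely to the unique minimizer $\Theta^\star$ of $\Phi$, and*
$$L(\Theta^\star)\le\min_{\overline{\mathcal D}}L+q\alpha r\sqrt\epsilon/\lambda .$$

For small $\epsilon$, the regularizer is effectively a hard constraint on each column norm. The radius is $\kappa/\lambda=c\,\alpha r/(\lambda\sqrt p)$, where $c$ depends only on $(T,\beta_1,\beta_2)$ and tends to $\sqrt{2/\pi}$ as $T\to\infty$.

### 4.2 ONLY ELLIPTICAL PROJECTIONS HAVE AN OBJECTIVE

One might expect another distribution to replace the Euclidean ball by another convex body. The next theorem shows that only ellipsoids arise in this way.

**Theorem 4.3** (Characterization). *Fix any $r,T,\alpha,\lambda,\epsilon,\beta_1,\beta_2$ as in Section 2. The following are equivalent.*

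1. *$\mu$ is elliptical.*
2. *$F$ is a gradient field.*
3. *For every loss, initialization and step-size schedule, almost surely every limit point of $(\Theta_t)$ is a rest point.*

*If $\mu$ is not elliptical, there are a coercive quartic polynomial $L$, a compact set $\mathcal T$ containing no rest point, a nonempty open set of initializations, and a constant $C$ with the following property. From each of these initializations and for every schedule, with probability at least $1-C\|\eta\|$, the iterates stay in $\mathcal T$ forever and do not converge.*

The set $\mathcal T$ is forward invariant under the flow of $h$. Hence no function on $\mathcal T$ decreases strictly along this flow and attains a minimum, so there is no continuous objective of any form.

By Maxwell's theorem, a rotation-invariant vector with at least two independent coordinates is Gaussian. This gives the answer to our question.

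**Corollary 4.4.** *If the entries of $\xi$ are i.i.d., the statements of Theorem 4.3 hold if and only if the entries are Gaussian.*

Convexity of the loss does not remove the difficulty.

**Theorem 4.5** (Two limits on a strongly convex quadratic). *Suppose that either*

- *(a) $\xi$ has i.i.d. entries $\pm1/\sqrt p$, with arbitrary hyperparameters; or*
- *(b) $\mu$ is not elliptical and $\beta_2$ exceeds a threshold $\bar\beta(\mu,T,\beta_1)<1$.*

*Then there are a strongly convex quadratic loss, points $\Theta^-\ne\Theta^+$, and a constant $C$ such that, for either sign and every initialization close enough to $\Theta^\pm$, the iterates converge to $\Theta^\pm$ with probability at least $1-C\|\eta\|$.*

On the same loss, Gaussian GaRare has a single limit, independent of the initialization, by Theorem 4.2.

### 4.3 DISCUSSION

Even at $r=p$, Gaussian GaRare does not reproduce AdamW: it confines each column to a ball, whereas AdamW confines it to a cube. The rank enters the objective only through $\alpha r/\lambda$. Halving the rank therefore changes the objective exactly as doubling the weight decay does.

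Weight decay is what exposes the curl. Since $g^\top F(g)>0$ for $g\ne0$, the loss itself would decrease along the drift if $\lambda$ were zero. With $\lambda>0$, the gradient need not vanish at rest, and the shape of $F$ matters. The effect is not confined to gradients of size $\sqrt\epsilon$, since Theorem 4.5 is derived from the large-gradient limit of $F$, in which $\epsilon$ disappears.

## 5 GRADIENT RANDOM PROJECTION WITH MOMENT RESET

### 5.1 ALGORITHM AND THEORETICAL GUARANTEE

The curl comes from the terms $j\ge1$ in $v_s$. We can remove them by setting $M$ and $V$ to zero whenever a new matrix is drawn. Resets are already used in ReLoRA (Lialin et al., 2024) and BAdam (Luo et al., 2024). Here they have an exact effect.

**Theorem 5.1.** *With resets, let $\mu$ be any distribution as in Section 2.1, and define*
$$K(g)=\frac{\alpha r}T\sum_{s=1}^T\frac{a_s}{b_{s,0}}\,\mathbb E\sqrt{b_{s,0}(\xi^\top g)^2+\epsilon},\qquad \Phi(\Theta)=L(\Theta)+\frac1\lambda\sum_jK^*(\lambda\theta_j).$$
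*For every loss, almost surely the iterates eventually stay in a compact subset of the interior of the domain of $\Phi$, $\Phi(\Theta_t)$ converges, and $\nabla\Phi(\Theta_t)\to0$. The closure of the domain of $K^*$ has support function*
$$g\mapsto\kappa_0\,\mathbb E|\xi^\top g|,\qquad \kappa_0=\frac{\alpha r}T\sum_sa_sb_{s,0}^{-1/2}.$$

Convex bodies with such support functions are called *zonoids*. The norm $\mathbb E|\xi^\top g|$ also appears in derivative-free optimization (Bergou et al., 2020). With resets, the distribution thus selects the constraint. Gaussian directions give a ball, and random signed coordinate directions give a cube, as in AdamW.

### 5.2 MEMORY USAGE

Resetting stores nothing extra, so the optimizer state remains $2qr$ numbers.

Table 1: The set to which each column is confined.

| Distribution | Moments kept | Moments reset |
|---|---|---|
| i.i.d. Gaussian | Ball | Ball |
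| Elliptical | Ellipsoid | Ellipsoid |
| Not elliptical | No objective in general | Zonoid of $\mu$ |

## 6 CONCLUSION

The Gaussian distribution in GaRare cannot be exchanged freely. It makes the method a solver for a column-norm constrained problem. Among symmetric light-tailed distributions with i.i.d. entries, it is the only one that always yields an objective when the moments are kept. Other distributions regain an objective when the moments are reset.

**Limitations:** The results assume exact gradients, smooth losses, positive weight decay and decreasing step sizes. The counterexamples may be badly conditioned. We ran no experiments and do not estimate the size of the effect in language models. For general distributions, Theorem 4.5 is proved only for $\beta_2$ near one.

## A DETAILS OF THE PROOFS

Constants $C$ never depend on the step sizes. We use two facts about $F$ throughout.

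First, $F$ is odd, and it is bounded because $z_0^2\le v_s/(1-\beta_2)$. It is $C^\infty$, with derivatives taken under the expectation. Indeed, $v_s=g^\top(\sum_jb_{s,j}\xi_j\xi_j^\top)g$, this matrix has all moments, and $\epsilon>0$.

Second, if $\tilde F$ is the field of $\Sigma^{-1/2}\xi$, then
$$F(g)=\Sigma^{1/2}\tilde F(\Sigma^{1/2}g).\tag{3}$$
This change preserves symmetry and positivity of the Jacobian, as well as monotonicity of the field.

### A.1 AVERAGING

**Lemma A.1.** *Suppose $L$ and $\Lambda$ have bounded Lipschitz gradients. Define $E_n$ by*
$$\Lambda(\Theta_n)=\Lambda(\Theta_0)+\sum_{t<n}\eta_t\langle\nabla\Lambda(\Theta_t),h(\Theta_t)\rangle+E_n .$$
*Then $E_n$ converges almost surely, and $\mathbb E\sup_n|E_n|\le C(\|\eta\|+\|\eta\|^2)$, uniformly for $\Theta_0$ in a bounded set.*

*Proof.* Call a sequence *negligible* if it has the two properties claimed for $E_n$. A series is negligible if the $L^1$ norms of its terms sum to at most $C(\|\eta\|+\|\eta\|^2)$. A sequence $X_n$ is negligible if $\sum_n\mathbb EX_n^2\le C\|\eta\|^2$.

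Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|M_t|\le C\sqrt{V_t}$ entrywise. Hence, for any loss,
$$\|U_t\|\le C\|R_{\lfloor t/T\rfloor}\|.\tag{4}$$
By Minkowski's inequality, $\Theta_t$ is bounded in every $L^m$, and $\|\Theta_{t+1}-\Theta_t\|_{L^m}\le C_m\eta_t$. The Taylor remainders of $\Lambda$ therefore form a negligible series. It remains to treat $\sum_t\eta_t\langle\nabla\Lambda(\Theta_t),U_t-F(G_t)\rangle$.

**Step 1: Freezing the gradient.** Extend $(R_k)$ to an i.i.d. sequence indexed by $\mathbb Z$, and put $G_i=0$ for $i<0$. Let $\hat U_t(G)$ be the update obtained if the gradient equals $G$ at all times up to $t$, including negative times. It also satisfies (4). Put $\vartheta=\max(\beta_1,\beta_2)$ and $k=\lfloor t/T\rfloor$.

The moments at time $t$ give time $i$ a weight at most $\vartheta^{t-i}$. For $0\le i\le t$,
$$\|G_i-G_{kT}\|_{L^m}\le C_m\sum_{n=\min(i,kT)}^t\eta_n,$$
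and for $i<0$ this difference is bounded. The map $(x,v)\mapsto x/\sqrt{v+\epsilon}$ has gradient at most $C(1+|x|)$ on $v\ge0$. Hölder's inequality now gives
$$\|U_t-\hat U_t(G_{kT})\|_{L^2}+\|\Theta_t-\Theta_{kT}\|_{L^2}\le C\Big(\vartheta^t+\sum_{n=0}^t\vartheta^{t-n}\eta_n\Big).$$
Multiplied by $\eta_t$, the right side sums to at most $C(\|\eta\|+\|\eta\|^2)$, by Cauchy–Schwarz. Also $\sum_t(\eta_{kT}-\eta_t)\le T\eta_0$. The contribution of an incomplete last period is at most $C\eta_{kT}(1+\|R_k\|)$, which is negligible.

Writing $\bar\eta_k=\eta_{kT}$ and $\bar\Theta_k=\Theta_{kT}$, it thus suffices to treat $\sum_k\bar\eta_k\zeta_k(\bar\Theta_k)$, where
$$\zeta_k(\Theta)=\Big\langle\nabla\Lambda(\Theta),\sum_{t=kT}^{kT+T-1}\hat U_t(\nabla L(\Theta))-TF(\nabla L(\Theta))\Big\rangle .$$

**Step 2: Martingale decomposition.** Let $\|\cdot\|_*$ be the supremum norm plus the Lipschitz constant. The random functions $\zeta_k$ are stationary, and they have mean zero by (2).

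Each frozen Adam ratio has the form $x^\top g/\sqrt{g^\top Sg+\epsilon}$, where $x$ and $S\succeq0$ are geometrically weighted sums of the $\xi_j$ and the $\xi_j\xi_j^\top$. For bounded $g$, this ratio, its $g$-gradient, and their derivatives in $(x,S)$ are polynomially bounded in $(x,S)$. So $\|\zeta_k\|_*\in L^2$. Moreover, setting all $R_i$ with $i<k$ to zero changes $\zeta_{k+j}$ by a function whose $*$-norm is at most $C\vartheta^j$ in $L^2$.

The truncated function is independent of $\mathcal F_k=\sigma(R_i:i<k)$. Hence $\|\mathbb E[\zeta_{k+j}\mid\mathcal F_k]\|_*$ is at most $C\vartheta^j$ in $L^2$. Define
$$\Gamma_k=\sum_{j\ge0}\mathbb E[\zeta_{k+j}\mid\mathcal F_k],\qquad \Delta_k=\zeta_k+\Gamma_{k+1}-\Gamma_k .$$
Their $*$-norms are bounded in $L^2$, and $\mathbb E[\Delta_k\mid\mathcal F_k]=0$. Since $\bar\Theta_k$ is $\mathcal F_k$-measurable, $\sum_k\bar\eta_k\Delta_k(\bar\Theta_k)$ is a martingale of $L^2$ norm at most $C\|\eta\|$. It is negligible by Doob's convergence theorem and maximal inequality. What remains is
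$$\bar\eta_0\Gamma_0(\bar\Theta_0)-\bar\eta_n\Gamma_n(\bar\Theta_n)+\sum_{k<n}\big[\bar\eta_{k+1}\Gamma_{k+1}(\bar\Theta_{k+1})-\bar\eta_k\Gamma_{k+1}(\bar\Theta_k)\big].$$
The boundary terms are negligible. The bracket has $L^1$ norm at most $C(\bar\eta_k-\bar\eta_{k+1}+\bar\eta_k^2)$, so the series is negligible too. □

We also use an elementary fact.

**(E)** *If $x_{t+1}=(1-\lambda\eta_t)x_t+\lambda\eta_tc_t+e_t$, where the $c_t$ lie in a compact convex set $\mathcal C$ and $\sum_te_t$ converges, then $\operatorname{dist}(x_t,\mathcal C)\to0$.*

Indeed, the distance $d_t$ from $x_t+\sum_{i\ge t}e_i$ to $\mathcal C$ satisfies $d_{t+1}\le(1-\lambda\eta_t)d_t+o(\eta_t)$, and $\sum_t\eta_t=\infty$.

**Lemma A.2.** *For any loss, almost surely $(\Theta_t)$ is bounded and $\sum_t\eta_t(U_t-F(G_t))$ converges. On this event, if $\Theta_t$ converges, its limit is a rest point.*

*Proof.* The series $\sum_t\eta_t(\|R_{\lfloor t/T\rfloor}\|-\mathbb E\|R_0\|)$ converges almost surely, because its blocks are independent and centered with summable variances. By (4) and (E), $\|\Theta_t\|$ is dominated by a convergent sequence.

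For each integer $N$, multiply $L$ by a smooth compactly supported cutoff equal to one near the ball of radius $N$. The iterates are unchanged on the event that they stay in this ball. Lemma A.1 with linear $\Lambda$ now gives the second claim.

If $\Theta_t$ converges, then so does $\sum_t\eta_th(\Theta_t)$. Since $\sum_t\eta_t=\infty$, the drift vanishes at the limit. □

**Lemma A.3** (Trapping). *Let $\Lambda\ge0$ be smooth and coercive, let $c_1<c_2$, and suppose $\langle\nabla\Lambda,h\rangle\le0$ on $\{c_1\le\Lambda\le c_2\}$. If $\Lambda(\Theta_0)\le c_1$, then with probability at least $1-C\|\eta\|$ we have $\Lambda(\Theta_t)\le c_2$ for all $t$. If also $\langle\nabla\Lambda,h\rangle\le-c\Lambda$ on $\{\Lambda\le c_2\}$ for some $c>0$, then $\Lambda(\Theta_t)\to0$ almost surely on this event.*

*Proof.* Cut off $L$, and smoothly cap $\Lambda$, outside $\{\Lambda\le c_2+1\}$, so that Lemma A.1 applies. Let $B$ bound $|\langle\nabla\Lambda,h\rangle|$ on $\{\Lambda\le c_2\}$.

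Suppose $n$ is the first time with $\Lambda(\Theta_n)>c_2$. Summing from the last earlier time at which $\Lambda\le c_1$ gives
$$c_2<c_1+B\eta_0+2\sup_m|E_m|.$$
Since $\eta_0\le\|\eta\|$, Markov's inequality bounds the probability of this event by $C\|\eta\|$.

Under the extra hypothesis, $\Lambda(\Theta_n)-E_n$ is nonincreasing and bounded below on the trapping event. Thus $\Lambda(\Theta_n)$ converges and $\sum_t\eta_t\Lambda(\Theta_t)<\infty$, so the limit is zero. □

### A.2 PROOF OF THEOREM 4.2

We use the following case of Theorem 26.5 of Rockafellar (1970). If $K$ is finite, differentiable and strictly convex on $\mathbb R^p$, then $\nabla K$ is a homeomorphism onto the open convex set $\mathcal K=\operatorname{int}\operatorname{dom}K^*$, with inverse $\nabla K^*$.

**Proposition A.4.** *Suppose $F=\nabla K$ with $\nabla^2K\succ0$ everywhere. Let $\Phi=L+\lambda^{-1}\sum_jK^*(\lambda\theta_j)$ on $\mathcal D=(\mathcal K/\lambda)^q$. Almost surely, $\Theta_t$ eventually stays in a compact subset of $\mathcal D$, $\Phi(\Theta_t)$ converges, $\nabla\Phi(\Theta_t)\to0$, and all limit points are rest points.*

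*Proof.* By the cutoff argument of Lemma A.2, we may assume that $\nabla L$ is bounded and Lipschitz. The vectors $\pm F(g)$ with $\|g\|\le\sup\|\nabla L\|$ have a compact convex hull $\mathcal C\subset\mathcal K$. Lemma A.2 and (E) show that the distance from each column of $\lambda\Theta_t$ to $\mathcal C$ tends to zero. So the iterates eventually stay in a fixed compact convex set $\mathcal N\subset\mathcal D$. By the inverse function theorem, $K^*$ is smooth on $\mathcal K$.

Let $g_j$ be column $j$ of $\nabla L(\Theta)$, and put $g_j'=-\nabla K^*(\lambda\theta_j)$, so that $F(g_j')=-\lambda\theta_j$. Column $j$ of $\nabla\Phi$ is $g_j-g'_j$, and column $j$ of $h$ is $F(g_j')-F(g_j)$. Critical points of $\Phi$ are therefore rest points. Since $K$ is strongly convex on bounded sets,
$$\langle\nabla\Phi,h\rangle\le-c\|\nabla\Phi\|^2\quad\text{on }\mathcal N .$$
Apply Lemma A.1 to a cutoff of $\Phi$ that agrees with $\Phi$ near $\mathcal N$. It follows that $\Phi(\Theta_t)$ converges and $\sum_t\eta_t\|\nabla\Phi(\Theta_t)\|^2<\infty$.

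By Lemma A.2, $\|\Theta_n-\Theta_t\|\le C\sum_{t\le i<n}\eta_i+o(1)$ as $t\to\infty$, uniformly in $n\ge t$. If $\|\nabla\Phi(\Theta_t)\|\ge2\delta$ at arbitrarily late times, the norm would stay above $\delta$ over stretches of total step size at least some $c_\delta>0$. This contradicts summability. □

Now let $\mu$ be rotation invariant. Conditionally on $z_0$, the component of $\xi_0$ orthogonal to $g$ has mean zero. Thus $F(g)=\psi(\|g\|)g/\|g\|$, with $\psi$ given by the formula of Section 4.1. Since $\psi(0)=0$ and $\psi'>0$, the function $K(g)=\int_0^{\|g\|}\psi$ has positive definite Hessian. Its conjugate is $K^*(u)=\int_0^{\|u\|}\psi^{-1}$ for $\|u\|<\kappa$. Proposition A.4 gives the convergence claims. By (3), the proposition also applies to every elliptical $\mu$.

It remains to bound $\Omega$ in the Gaussian case. From $\int_0^\infty\big(v^{-1/2}-x(x^2v+\epsilon)^{-1/2}\big)dx=\sqrt\epsilon/v$, we get
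$$\int_0^\kappa\psi^{-1}=\int_0^\infty(\kappa-\psi)=\frac{\alpha r\sqrt\epsilon}{T}\sum_sa_s\,\mathbb E\frac{z_0^2}{v_s}.$$
Define $v_0$ by the formula for $v_s$ with $s=0$. Then $v_s=\beta_2v_{s-1}+(1-\beta_2)z_0^2$, and the inequality $x\ge1+\log x$ gives
$$(1-\beta_2)\sum_s\frac{z_0^2}{v_s}=T-\beta_2\sum_s\frac{v_{s-1}}{v_s}\le(1-\beta_2)T-\beta_2\log\frac{v_0}{v_T}.$$
The variables $v_0$ and $v_T$ have the same law and integrable logarithms. Hence $\sum_s\mathbb E[z_0^2/v_s]\le T$. As $a_s\le1$, we obtain $\Omega\le\alpha r\sqrt\epsilon/\lambda$.

For convex $L$, the function $\Phi$ is strictly convex, so every limit point is its unique minimizer. The loss bound follows from $L(\Theta^\star)\le\Phi(\Theta^\star)\le\Phi(\Theta)$ for all $\Theta\in\mathcal D$. □

### A.3 PROOF OF THEOREM 4.3

Section A.2 shows that statement 1 implies statements 2 and 3. The converses rest on the following inequality, which rules out cancellation for all hyperparameters.

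**Lemma A.5.** *For $k\ge2$, let $d_s=b_{s,0}^{k-1}(1-b_{s,0})-\sum_{j\ge1}b_{s,j}^k$ and $D_k=\sum_{s=1}^Ta_sd_s$. Then $D_k\ge a_1\sum_sd_s>0$.*

*Proof.* Write $\beta=\beta_2$, $x_s=\beta^s$ and $\gamma=\beta^T$. Then
$$d_s=x_s(1-x_s)^{k-1}-x_s^k\frac{(1-\gamma)^k}{1-\gamma^k}.\tag{5}$$
Since $x_s=\frac\beta{1-\beta}(x_{s-1}-x_s)$, comparison with an integral gives
$$\sum_sx_s(1-x_s)^{k-1}>\frac\beta{1-\beta}\int_\gamma^1(1-x)^{k-1}dx=\frac{\beta(1-\gamma)^k}{k(1-\beta)}.$$
The subtracted terms in (5) sum to $(1-\gamma)^k\beta^k/(1-\beta^k)$. This is no larger than the last expression, because $1-\beta^k\ge k\beta^{k-1}(1-\beta)$. So $\sum_sd_s>0$.

The ratio $d_s/x_s^k$ increases with $s$. If $s^*$ is the first index with $d_s>0$, then $d_s>0$ for all $s\ge s^*$. Since $a_s$ is nondecreasing, $(a_s-a_{s^*})d_s\ge0$ for every $s$. Hence $D_k\ge a_{s^*}\sum_sd_s\ge a_1\sum_sd_s$. □

**Lemma A.6.** *If the Jacobian $DF$ is symmetric on a neighborhood of $0$, then $\mu$ is elliptical.*

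*Proof.* By (3), assume $\Sigma=I$. Let $P_i(g)=\mathbb E(\xi^\top g)^{2i}$. Then $P_1=\|g\|^2$ and $\mathbb E[\xi_0z_0^{2i-1}]=\nabla P_i/(2i)$.

The Taylor term of $F$ of degree $2k+1$ is a nonzero multiple of
$$Q_k(g)=\sum_sa_s\,\mathbb E[\xi_0z_0v_s^k].$$
So every $Q_k$ has a symmetric Jacobian. We show by induction that $P_k$ is a multiple of $\|g\|^{2k}$.

Let $k\ge2$, and expand $v_s^k$ into monomials $\prod_jz_j^{2m_j}$ with $\sum_jm_j=k$. The expansion converges absolutely in expectation. By independence, each monomial contributes a multiple of $\nabla P_{m_0+1}\prod_{j\ge1}P_{m_j}$. Only three kinds of monomial involve $P_k$ or $P_{k+1}$: those with $m_0=k$, those with $m_0=k-1$, and those with $m_j=k$ for some $j\ge1$. They contribute, respectively,
$$\frac{b_{s,0}^k}{2k+2}\nabla P_{k+1},\qquad \frac12b_{s,0}^{k-1}(1-b_{s,0})P_1\nabla P_k,\qquad \frac12\Big(\sum_{j\ge1}b_{s,j}^k\Big)P_k\nabla P_1 .$$
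By the induction hypothesis, all other monomials contribute multiples of $\|g\|^{2k}g$, which is a gradient. Using $P_k\nabla P_1=\nabla(P_1P_k)-P_1\nabla P_k$, we obtain
$$Q_k=\tfrac12D_k\|g\|^2\nabla P_k+\text{a gradient}.$$
Since $D_k>0$, the matrix $\nabla P_k(g)g^\top$ must be symmetric. Thus $\nabla P_k(g)$ is parallel to $g$, and $P_k$ is constant on the unit sphere. This completes the induction.

Odd moments vanish by symmetry, so $\xi^\top g$ has the same moments for all unit $g$. The exponential moment ensures that these moments determine its law. By the Cramér–Wold theorem, $\xi$ is rotation invariant. □

Lemma A.6 shows that statement 2 implies statement 1. We now construct the quartic, which also shows that statement 3 fails for non-elliptical $\mu$. Here and in Section A.4 we take $q=1$. For larger $q$, use the sum of the same loss over the columns and a union bound.

**Step 1: The loss.** The matrix $DF(0)$ is a positive multiple of $\Sigma$. By Lemma A.6, there is therefore a point $g_0$ at which $J=DF(g_0)$ is not symmetric and $J+J^\top\succ0$. Write $\lambda J^{-1}=S+A$, with $S$ symmetric and $A\ne0$ antisymmetric. Let $\Pi$ be the orthogonal projection onto an $A$-invariant plane on which $A$ is invertible. Put $\theta^0=-F(g_0)/\lambda$ and define
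$$\varphi(y)=(\|\Pi y\|^2-1)^2+\|y-\Pi y\|^2,$$
$$L(\theta^0+\delta y)=\delta g_0^\top y+\delta^2\big(\rho\varphi(y)-\tfrac12y^\top Sy\big).$$
Since $\varphi(y)\ge\|y\|^2-5/4$, this quartic is coercive for $\rho>\|S\|$. Its gradient is $g_0+\delta(\rho\nabla\varphi(y)-Sy)$. Hence, for fixed $\rho$ and uniformly on $\{\varphi\le1/2\}$,
$$h(\theta^0+\delta y)=-\delta J\big(Ay+\rho\nabla\varphi(y)\big)+O(\delta^2).\tag{6}$$

**Step 2: Inward drift.** The only critical values of $\varphi$ are $0$ and $1$. So $\|\nabla\varphi\|$ is bounded below on the compact shell $\{1/4\le\varphi\le1/2\}$. Since $J+J^\top\succ0$, we can fix $\rho>\|S\|$ so large that $\nabla\varphi^\top J(Ay+\rho\nabla\varphi)>0$ on this shell.

**Step 3: No rest point.** On $\{\varphi\le1/2\}$ we have $\Pi y\ne0$. The vector $A\Pi y$ lies in the plane and is orthogonal to $\Pi y$, hence to $\nabla\varphi(y)$. The orthogonal complement of the plane is also $A$-invariant. Therefore
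$$(A\Pi y)^\top(Ay+\rho\nabla\varphi(y))=\|A\Pi y\|^2>0,$$
and the leading term in (6) never vanishes.

By compactness, for small $\delta$ the drift has no zero on $\mathcal T=\theta^0+\delta\{\varphi\le1/2\}$ and strictly decreases $\Lambda(\theta)=\varphi((\theta-\theta^0)/\delta)$ on the shell. From any initialization with $\Lambda<1/4$, Lemma A.3 keeps the iterates in $\mathcal T$ with probability at least $1-C\|\eta\|$. By Lemma A.2, they almost surely do not converge on this event. □

### A.4 PROOF OF THEOREM 4.5

We first show that $F$ is not monotone, and then construct the quadratic.

**Step 1: A consequence of monotonicity.** By (3), assume $\Sigma=I$. For $g\ne0$ we have $v_s>0$ almost surely. By dominated convergence,
$$F_0(g):=\frac T{\alpha r}\lim_{x\to\infty}F(xg)=\sum_sa_s\,\mathbb E\frac{\xi_0z_0}{\sqrt{v_s}}$$
exists and is continuous on $g\neq0$.

Suppose $F$ is monotone. Then $(g-cg')^\top(F_0(g)-F_0(g'))\ge0$ for all $c>0$. Letting $c\to0$ gives
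$$g^\top F_0(g)\ge g^\top F_0(g')\qquad(g,g'\ne0).\tag{7}$$
For $N(g)=g^\top F_0(g)$, this implies
$$(g-g')^\top F_0(g')\le N(g)-N(g')\le(g-g')^\top F_0(g).$$
By continuity of $F_0$, it follows that $\nabla N=F_0$.

**Step 2: Case (a).** Let $g(x)=e_1+xe_2$ with $|x|<1/2$. The products $\sigma_j=\xi_{j,1}\xi_{j,2}$ are independent signs. With $Y_s=\sum_jb_{s,j}\sigma_j\in[-1,1]$, we have $v_s=1+2xY_s+x^2$, so
$$v_s^{-1/2}=1-xY_s+\tfrac12x^2(3Y_s^2-1)+O(x^3).$$
The first two coordinates of $\xi_0z_0$ are $1+x\sigma_0$ and $\sigma_0+x$. Put $B_s=\sum_{j\ge0}b_{s,j}^2$. The first two coordinates of $\mathbb E[\xi_0z_0v_s^{-1/2}]$ are analytic in $x$ and equal
$$1+x^2\big(\tfrac32B_s-\tfrac12-b_{s,0}\big)+O(x^3),\qquad x(1-b_{s,0})+O(x^2).$$
It follows that
$$g(x)^\top\frac d{dx}F_0(g(x))=3x\sum_sa_s(B_s-b_{s,0})+O(x^2)=-3D_2x+O(x^2).$$
By (7), the function $y\mapsto g(x)^\top F_0(g(y))$ is maximal at $y=x$, so the left side vanishes identically. This contradicts $D_2>0$.

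**Step 3: Case (b).** By the last paragraph of the proof of Lemma A.6, there is a least $k\ge2$ for which $P_k$ is nonconstant on the unit sphere. Let $\tau=1-\beta_2\to0$. All estimates below are uniform over unit vectors $g$.

Write $v_s-1=\sum_jb_{s,j}y_j$, where $y_j=z_j^2-1$ is centered. Since $b_{s,j}\le T\tau$, we have $\sum_jb_{s,j}^m\le(T\tau)^{m-1}$. Expanding the power then gives $\mathbb E(v_s-1)^{2m}=O(\tau^m)$ for every $m$.

Put $c_m=\binom{-1/2}m$. Replacing $v_s^{-1/2}$ by $\sum_{m<2k}c_m(v_s-1)^m$ changes $F_0$ by $O(\tau^k)$. On $\{|v_s-1|\le1/2\}$ this follows from Taylor's theorem and Cauchy–Schwarz. The complement has probability $O(\tau^m)$ for every $m$, and there we use $|z_0|v_s^{-1/2}\le\tau^{-1/2}$ and Cauchy–Schwarz.

Expand further into terms $\mathbb E[\xi_0z_0y_0^{m_0}]\prod_j\mathbb Ey_j^{m_j}$. The product runs over the indices $j\ge1$ that occur, and it vanishes unless each of these has $m_j\ge2$. A given pattern of exponents has total weight $O(\tau^{m_0+\sum_j(m_j-1)})$.

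If $m_0\le k-2$ and all $m_j\le k-1$, the term is a constant multiple of $g$, by minimality of $k$. Among the other patterns, only two have weight larger than $O(\tau^k)$: the exponent $m_0=k-1$ alone, and one exponent $m_j=k$ alone. Thus
$$F_0(g)=c(\tau)g+\frac{c_{k-1}X}{2k}\nabla P_k(g)+c_kZP_k(g)g+O(\tau^k),$$
where $X=\sum_sa_sb_{s,0}^{k-1}$ and $Z=\sum_sa_s\sum_{j\ge1}b_{s,j}^k$.

Choose unit vectors $g,g'$ with $P_k(g)\ne P_k(g')$. Compute $N(g)-N(g')$ once from the definition of $N$, and once by integrating $\nabla N=F_0$ along a great circle. Comparing the results gives
$$c_{k-1}X+c_kZ=\frac{c_{k-1}X}{2k}+O(\tau^k).$$
Since $c_k=-c_{k-1}(2k-1)/(2k)$, this says $X-Z=O(\tau^k)$. On the other hand, $X-Z\ge D_k\ge a_1\sum_sd_s$, and (5) gives
$$\tau^{1-k}\sum_sd_s\longrightarrow\sum_{s=1}^Ts^{k-1}-\frac{T^k}k>0 .$$
This is a contradiction for all small $\tau$.

**Step 4: The quadratic.** Return to the original $\mu$. Since $F$ is smooth and not monotone, there are vectors $g_0,u$ with $u^\top DF(g_0)u<0$. For large $\rho$, the function
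$$H(x)=u^\top F(g_0+xu)+\lambda x/\rho$$
has $H'(0)<0$. Since $F$ is bounded, $H(x)\to\pm\infty$ as $x\to\pm\infty$. Choose $x_1<x_2$ with $H(x_1)>H(x_2)$, and by Sard's theorem a regular value $y$ strictly between these two values. The smallest and largest solutions $x_-<x_+$ of $H(x)=y$ satisfy $H'(x_\pm)>0$.

Define
$$L(\theta)=g_0^\top\theta+\frac\rho2\Big(u^\top\theta+\frac y\lambda\Big)^2+\frac\delta2\|\theta\|^2 .$$
For $\delta=0$, the points $\theta^\pm=-F(g_0+x_\pm u)/\lambda$ satisfy $\nabla L(\theta^\pm)=g_0+x_\pm u$, so they are distinct rest points. At these points $Dh=-\lambda I-\rho\,DF\,uu^\top$, whose eigenvalues are $-\lambda$ and $-\rho H'(x_\pm)$. All are negative.

By the implicit function theorem, both rest points persist for small $\delta>0$, with all eigenvalues in the open left half-plane. The loss is then strongly convex. At each rest point, the Lyapunov equation gives a positive definite quadratic form $\Lambda$, centered there, with $\langle\nabla\Lambda,h\rangle\le-c\Lambda$ nearby. Lemma A.3 completes the proof. □

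### A.5 PROOF OF THEOREM 5.1

With resets, earlier periods have weight zero in both moments. The bound (4) and the proofs of Section A.1 remain valid, now with $v_s=b_{s,0}z_0^2$ in (2). This field is odd, bounded and smooth, and it equals $\nabla K$. Moreover,
$$\nabla^2K(g)=\frac{\alpha r}T\sum_sa_s\,\mathbb E\frac{\epsilon\,\xi\xi^\top}{(b_{s,0}(\xi^\top g)^2+\epsilon)^{3/2}}\succ0,$$
because $\Sigma$ is nonsingular. Proposition A.4 gives the convergence claims.

Finally, $K(g)-\kappa_0\mathbb E|\xi^\top g|$ is bounded, so the conjugates of these two functions have the same domain. The conjugate of a support function is finite exactly on the corresponding convex body. □
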